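# The Price of Diversity in Active Search over Intensionally Specified Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many oracle calls are needed to discover structurally different members of a rare target class. The property follows a kernel model with a Gaussian prior, the oracle is binary and possibly noisy, and one target is known in advance. Diversity is measured by the effective number of dissimilar targets found. We prove that, when targets have probability $p\to0$, a unit of diversity costs at least $(\pi-o(1))\ln(1/p)$ calls. This holds for every search space, non-negative kernel and adaptive policy. For the Gaussian kernel on a high-dimensional hypercube or Euclidean space, an efficient policy based on pooled screening attains the bound. More generally, we determine the asymptotically exact trade-off between the number of discovered targets and their diversity. If targets need only be separated by a fixed similarity cutoff, then after $O(\ln(1/p))$ calls almost every further call can produce a new separated target.

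## 1 Introduction

We investigate the cost of discovering a diverse set of rare targets in a space that is too large to list. In *de novo* drug design, for example, one can propose almost any molecule, but every assay is expensive. A thousand close analogues of one active compound are worth little, because they tend to fail together in later tests.

Oglic, Garnett, and Gärtner (2017) formulated this task as active search in an intensionally specified space. They proposed to sample candidates from the posterior of a kernel exponential family model, and proved that the fitted model is consistent. In their experiments, $k$-NN active search (Garnett et al. 2012) found more targets, while posterior sampling found more varied ones. Their analysis does not address what the search discovers, and its sample bound grows with the inverse square of the smallest label probability. Two questions therefore remain. How many oracle calls does a structurally new target cost? And how much diversity must be given up for a higher hit rate?

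We answer both questions for the Bayesian version of their model. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $\bar\Phi=1-\Phi$, and define

$$I(h)=\varphi\big(\Phi^{-1}(h)\big),\qquad J(h)=\frac{I(h)^2}{h(1-h)},\qquad J(0)=J(1)=0 .$$

Suppose that targets have probability $p$ and that a fraction $h\ge1/2$ of $B$ calls must return new targets. For the Gaussian kernel in high dimension, the largest attainable expected diversity is

$$\big(1+o(1)\big)\left(1+\frac{J(h)\,B}{2\ln(1/p)}\right). \tag{1}$$

No other space or non-negative kernel allows more. As $J(1/2)=2/\pi$, the lowest price of a unit of diversity is $\pi\ln(1/p)$ calls. Monte Carlo search pays about $1/p$.

Section 2 describes the model and the policy. Section 3 states the results, which are proved in Appendix A. Section 4 compares search strategies, and Section 5 discusses earlier work and limitations.

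## 2 Algorithm

Let $\mathcal X$ be a finite space with a kernel $k(x,x')=\langle\psi(x),\psi(x')\rangle$ such that $k\ge0$ and $k(x,x)=1$. The activity of a structure is $f(x)=\langle\theta,\psi(x)\rangle$, where $\theta$ is a standard Gaussian vector. A *target* is a structure with $f(x)\ge u$. Thus $p=\bar\Phi(u)$, and $u^2\sim2\ln(1/p)$ as $u\to\infty$. The search is warm-started with one *seed* $x_0$, which means that the prior is conditioned on $f(x_0)\ge u$.

We call $g(x)=u\,(f(x)-u)$ the *margin* of $x$. The margin of a typical target is of order one. The oracle answers

$$y=\mathbf 1\big[g(x)+\nu\xi\ge0\big],$$

where $\xi$ is a fresh standard logistic variable and $\nu\ge0$ is a fixed noise level. For $\nu>0$ this is a binary conditional exponential family model with a Gaussian prior and a fixed intercept. For $\nu=0$ the oracle is exact.

A policy knows $k$, $u$ and $\nu$, and makes at most $B$ adaptive calls at arbitrary structures. Its *discovered set* $S$ consists of the seed and all structures that were answered $1$. Its *hit rate* is $\mathbb E[|S|-1]/B$. We measure the *diversity* of $S$ by

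$$D(S)=\Big(\min_{\alpha}\sum_{x,x'\in S}\alpha_x\alpha_{x'}\,k(x,x')\Big)^{-1},$$

where $\alpha$ ranges over probability vectors on $S$. This is the maximum diversity of Leinster and Meckes (2016). If $S$ splits into $m$ groups with similarity one within groups and zero between them, then $D(S)=m$. It is therefore an effective number of structural partitions.

Algorithm 1 outlines our policy for $\mathcal X=\{0,1\}^n$. We identify structures with subsets of $\{1,\dots,n\}$, such as sets of ingredients or edges, and relabel so that $x_0=\emptyset$. Lemmas A.5–A.7 specify each step. For very large budgets, several copies of the algorithm are run on nearly disjoint sets of coordinates.

---

**Algorithm 1** POOLED-SEARCH

**Input:** seed $x_0$, oracle, hit rate $h$, number of rounds $R$

1. Put $x_0$ on a stack. Repeat steps 2–6 for $R$ rounds. Each round uses new coordinates, and $x$ denotes the top of the stack.
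2. *Check.* Estimate $g(x)$. If it is out of range, pop $x$ (unless it is the seed) and end the round.
3. *Calibrate.* For each live answer history $\omega$, find a set $C_\omega$ that makes the tests in step 4 positive with probability close to $h$.
4. *Screen.* Start from a pool $U_\emptyset$. For each live $\omega$, reshuffle $U_\omega$ into bags $A$ and query every $x\cup C_\omega\cup A$. Bags with answer $y$ form the pool $U_{\omega y}$.
5. *Recombine.* Let $x'$ be the union of $x$ and the pools with accepted histories.
6. *Reset.* Add coordinates to $x'$ until its margin is near $1/2$. Query $x'$ and push it.

---

The constant in (1) depends on step 4. If each group of edits were tested once and kept when positive, the information in the negative answers would be lost, since an edit cannot be applied with a negative sign. We instead test each edit many times, in changing company. Its history $\omega$ determines a score that performs a random walk. A history is *live* while the score lies in an interval $[0,L)$, and it is *accepted* when the score reaches $L$. Discarded edits leave with scores near zero, so nearly all of the squared score ends up on edits that are used.

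## 3 Theoretical analysis

In this section, we bound the diversity of every policy and then show that the bound is attained. We also treat fixed similarity cutoffs and activity cliffs. Throughout, $D^*(B,h)$ is the supremum of $\mathbb E\,D(S)$ over policies with budget $B$ and hit rate at least $h$, and $h^+=\max(h,1/2)$.

### 3.1 A limit for all policies

**Theorem 1.** *For every space and kernel as in Section 2, every $u>1$ and every budget $B$,*

$$D^*(B,h)\le\frac{(u+1/u)^2+B\,\big(J(h^+)+2\nu e^{-u/\nu}\big)}{(u-1)^2},$$

*where the term containing $\nu$ is zero if $\nu=0$.*

The theorem places no restriction on computation or look-ahead. Its proof tracks the posterior mean of $\theta$. A discovered set of diversity $D$ forces this vector to have squared norm at least about $u^2D$. A call that is positive with probability $h$ adds at most $J(h)$ to the expected squared norm.

### 3.2 The exact trade-off

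**Theorem 2.** *Fix $\nu\ge0$ and $h\in[0,1)$. Let $\mathcal X=\{0,1\}^n$ carry the Gaussian kernel $k(x,x')=\exp(-|x\triangle x'|/\ell)$. Let $u\to\infty$, with $n$, $\ell$ and $B$ depending on $u$ so that*

$$u^2=o(\ell),\qquad \ell=o(n),\qquad B\to\infty,\qquad \ln(1+B/u^2)=o(n/\ell).$$

*Then*

$$D^*(B,h)=\big(1+o(1)\big)\left(1+\frac{J(h^+)\,B}{2\ln(1/p)}\right).$$

*For each fixed $\varepsilon>0$, this value is attained within a factor $1-\varepsilon$ by a policy that uses $O(n)$ amortized time per call.*

The targets may be almost exponentially rare in $n$, because a suitable length scale $\ell$ exists whenever $\ln(1/p)=o(n)$. Some upper limit on the budget is necessary, since the whole cube has diversity $(2/(1+e^{-1/\ell}))^n\le e^{n/(2\ell)}$.

**Corollary 3.** *The same formula holds on $\mathbb R^n$ with $k(x,x')=\exp(-\|x-x'\|^2/2)$, provided that $u^2=o(n)$, $B\to\infty$ and $\ln(1+B/u^2)=o(n/u^2)$.*

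### 3.3 Fixed similarity cutoffs

Oglic et al. evaluate diversity with spheres of a fixed radius. In that spirit, let $\mathrm{pack}_\rho(S)$ be the largest number of members of $S$ with pairwise similarity at most $\rho$. For this measure, rarity has to be paid for only once.

**Theorem 4.** *Fix $\rho\in(0,1)$ and let $u\to\infty$.*

*(a) In any space, if $\mathrm{pack}_\rho(S)\to\infty$ in probability, then $B\ge(1-o(1))\,\pi(\rho^{-1}-1)\ln(1/p)$.*

*(b) Consider the cube with the Gaussian kernel, and let $\nu=0$, $u^2=o(\ell)$, $\ell=o(n)$ and $22\rho^{-1}\ln(1/p)\le B\le e^{\ell}$. Then some policy has*

$$\mathbb E\,\mathrm{pack}_\rho(S)\ge\big(1-o(1)\big)\big(B-22\rho^{-1}\ln(1/p)\big).$$

After its initial investment, this policy finds separated targets as fast as a policy that knows the target class. The targets surround a single highly active structure, so they need not have large diversity $D$.

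### 3.4 Activity cliffs and other kernels

In Theorem 2, a single edit rarely destroys the target property. The next result also covers rougher landscapes.

**Proposition 5.** *Let $\nu=0$ and $k(x,x')=\kappa(|x\triangle x'|)$ on $\{0,1\}^n$, with $\kappa$ non-increasing and $\kappa(1)<1$. Let $q_b$ be the probability that a given structure at distance $b$ from the seed is a target. If $n\ge bB$, then some policy has*

$$\mathbb E\,D(S)\ge\frac{q_b\,B}{1+2\sum_{j=1}^{B}\kappa(jb)},\qquad\text{and}\qquad q_b\ge\bar\Phi\big(u\sqrt{1-\kappa(b)}\big).$$

*Conversely, every policy finds a second target with probability at most $Bq_1$.*

Suppose that $\kappa(d)=\kappa_0(d/\ell)$ for a Lipschitz and integrable $\kappa_0$, and that $\ell=\Omega(u^2)$. Taking $b=\lceil\ell/u^2\rceil$ and using Theorem 1 shows that the price of diversity is still $\Theta(\ln(1/p))$. This includes landscapes in which a constant fraction of all single edits are activity cliffs. In contrast, for the Gaussian kernel with fixed $\ell$ we have $q_1\le p^{\tanh(1/(2\ell))-o(1)}$, so even the first discovery costs a power of $1/p$.

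## 4 Comparison of search strategies

Theorem 2 shows that the tension between yield and diversity cannot be removed by a better algorithm. The table gives the optimal price $2/J(h^+)$ of a unit of diversity, in multiples of $\ln(1/p)$.

| Required hit rate | at most 50% | 90% | 99% |
|---|---|---|---|
| Price | $\pi$ | 5.84 | 27.9 |

The logarithmic price relies on constructing candidates from earlier ones. To see this, take the cube with the Gaussian kernel and an exact oracle, and let $n\to\infty$ with all other parameters fixed. A uniformly drawn pool of $N$ structures then contains $(1+o(1))pN$ targets on average. Pool-based search therefore needs about $1/p$ stored structures per unit of diversity.

Posterior sampling with a uniform proposal generator also fails in this limit. If the surrogate probabilities are at least $p_{\min}$, each query has density at most $1/p_{\min}$ relative to the uniform distribution. With probability tending to one, all queries are then at distance at least $n/4$ from each other and from the seed. The conditional law of each new activity tends to the standard normal, so the hit rate tends to $p$.

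## 5 Discussion

Earlier guarantees for diverse discovery are of a different kind. Besides the consistency result of Oglic et al. (2017), Steinberg et al. (2025) give convergence rates for a search distribution under a Gaussian process prior, as the number of rounds grows in a fixed space. De Santi et al. (2026) prove that active exploration expands the set a generative model can produce. Malkomes et al. (2021) and Nguyen and Dieng (2024) design practical policies that reward diversity. For general probabilistic models, no efficient policy approximates the optimal one within a constant factor, with or without a diversity objective (Jiang et al. 2017; Nguyen and Garnett 2023). We know of no earlier determination of the optimal trade-off between hit rate and diversity.

Several ingredients come from other areas. The quantity $D$ is closely related to the measure of Solow and Polasky (1994). Adler, Moldavskaya, and Samorodnitsky (2014) identified it, under the name capacity, as the large deviation rate for a Gaussian field to be high along a fixed path. Our results give it a second meaning, as the cost of finding such a set adaptively. The factor $2/\pi$ is familiar from estimation with one-bit measurements (Ribeiro, Giannakis, and Roumeliotis 2006; Kipnis and Duchi 2022). Evolution strategies exploit unsuccessful offspring through negative recombination weights (Arnold 2006), and pooled screening is our substitute for such weights on a discrete space. Abandoning a candidate when its score falls below its starting value goes back to sequential testing (see Chandrasekaran and Karp 2014). The stack adapts the backtracking of Feige et al. (1994).

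Our results assume that the prior is correct. They are asymptotic, and the constants hidden in Algorithm 1 are large. We attain the exact trade-off only for the Gaussian kernel. The exact price remains open for other kernels and for $\ell$ comparable to $\ln(1/p)$ or to $n$, as does the exact threshold in Theorem 4.

## References

Adler, R. J.; Moldavskaya, E.; and Samorodnitsky, G. 2014. On the existence of paths between points in high level excursion sets of Gaussian random fields. *Annals of Probability*.

Arnold, D. V. 2006. Weighted multirecombination evolution strategies. *Theoretical Computer Science*.

Caffarelli, L. A. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*.

Chandrasekaran, K., and Karp, R. 2014. Finding a most biased coin with fewest flips. In *COLT*.

De Santi, R., et al. 2026. Active flow expansion for out-of-distribution discovery: From theory to molecules. *arXiv:2606.08802*.

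Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing*.

Garnett, R.; Krishnamurthy, Y.; Xiong, X.; Schneider, J.; and Mann, R. P. 2012. Bayesian optimal active search and surveying. In *ICML*.

Jiang, S.; Malkomes, G.; Converse, G.; Shofner, A.; Moseley, B.; and Garnett, R. 2017. Efficient nonmyopic active search. In *ICML*.

Kipnis, A., and Duchi, J. C. 2022. Mean estimation from one-bit measurements. *IEEE Transactions on Information Theory*.

Leinster, T., and Meckes, M. W. 2016. Maximizing diversity in biology and beyond. *Entropy*.

Leinster, T., and Willerton, S. 2013. On the asymptotic magnitude of subsets of Euclidean space. *Geometriae Dedicata*.

Malkomes, G.; Cheng, B.; Lee, E. H.; and McCourt, M. 2021. Beyond the Pareto efficient frontier: Constraint active search for multiobjective experimental design. In *ICML*.

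Nguyen, Q., and Dieng, A. B. 2024. Quality-weighted Vendi scores and their application to diverse experimental design. In *ICML*.

Nguyen, Q., and Garnett, R. 2023. Nonmyopic multiclass active search with diminishing returns for diverse discovery. In *AISTATS*.

Oglic, D.; Garnett, R.; and Gärtner, T. 2017. Active search in intensionally specified structured spaces. In *AAAI*.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*.

Ribeiro, A.; Giannakis, G. B.; and Roumeliotis, S. I. 2006. SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations. *IEEE Transactions on Signal Processing*.

Slepian, D. 1962. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*.

Steinberg, D. M.; Oliveira, R.; Ong, C. S.; and Bonilla, E. V. 2025. Variational search distributions. In *ICLR*.

## A Proofs

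Below, $G,G_1,G_2,\dots$ denote independent standard normal variables.

### A.1 The upper bound

**Lemma A.1.** *The function $J$ is concave on $[0,1]$ and symmetric about $1/2$. In particular, it is non-increasing on $[1/2,1]$.*

*Proof.* The function is symmetric and continuous, so it suffices to consider $h=\Phi(z)$ with $z\ge0$. Put $a=z+\varphi(z)/h$ and $b=\varphi(z)/(1-h)-z$. From $J=I^2/h+I^2/(1-h)$, $I'=-z$ and $II''=-1$, we obtain

$$\tfrac12h(1-h)J''(h)=(1-h)(a^2-1)-h(1-b^2).$$

The mean excess $b=\mathbb E[G-z\mid G\ge z]$ is non-increasing in $z$ by log-concavity. Hence $b^2\le2/\pi$.

Let $s=\sqrt{1+z^2}$. The inequality $\varphi(z)(z+s)\le\Phi(z)$ holds at zero. It persists for $z>0$ because its left side has derivative $\varphi(z)(1+z/s-zs-z^2)\le\varphi(z)$. It is equivalent to $a\le s$. Therefore

$$\tfrac12h(1-h)J''(h)\le z^2\bar\Phi(z)-(1-2/\pi)\Phi(z).$$

For $z\le1/2$, the right side is at most $1/8-0.18<0$. For $z\ge1/2$, we have $z^2\bar\Phi(z)\le z\varphi(z)\le\varphi(1)<0.243$, whereas $(1-2/\pi)\Phi(1/2)>0.25$. □

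**Lemma A.2.** *Let $\theta$ have a log-concave density with respect to the standard Gaussian measure. Let $y\in\{0,1\}$ be jointly distributed with $\theta$ and have mean $h$. Then $\mathbb E\,\|\mathbb E[\theta\mid y]-\mathbb E\theta\|^2\le J(h)$.*

*Proof.* Assume $0<h<1$ and fix a unit vector $e$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $\langle e,\theta\rangle$ has a log-concave density with respect to $N(0,1)$. Every such law is the law of $T(G)$ for a non-decreasing 1-Lipschitz map $T$ (Caffarelli 2000).

Let $\bar\Phi(z)=h$. Among events of probability $h$, the upper tail of a variable has the largest covariance with it. Thus

$$\mathrm{Cov}(\langle e,\theta\rangle,y)\le\mathrm{Cov}\big(T(G),\mathbf 1[G\ge z]\big)\le\mathrm{Cov}\big(G,\mathbf 1[G\ge z]\big)=I(h).$$

The second inequality holds because $G-T(G)$ and the indicator are both non-decreasing in $G$.

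Hence $c=\mathrm{Cov}(\theta,y)$ has norm at most $I(h)$. The difference $\mathbb E[\theta\mid y]-\mathbb E\theta$ equals $c/h$ if $y=1$ and $-c/(1-h)$ otherwise. Its mean squared norm is $\|c\|^2/(h(1-h))$. □

**Proof of Theorem 1.** By repeating the seed if necessary, assume that exactly $B$ calls are made. Condition on the policy's internal randomness and the first $t$ answers. Let $m_t$ be the posterior mean of $\theta$, and let $h_t$ be the probability that the next answer is $1$.

The posterior density with respect to the Gaussian is a product of half-space indicators and logistic functions of affine forms, so it is log-concave. Also $\|m_0\|=\varphi(u)/\bar\Phi(u)\le u+1/u$. Since $m_t$ is a martingale, Lemma A.2 gives

$$\mathbb E\|m_B\|^2\le(u+1/u)^2+\sum_{t<B}\mathbb E\,J(h_t)\le(u+1/u)^2+B\,J(h^+). \tag{2}$$

The last step uses Lemma A.1, Jensen's inequality and $\sum_t\mathbb Eh_t\ge hB$.

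Write $D=D(S)$, let $\alpha$ attain the minimum in its definition, and put $v=D\alpha$. First-order optimality gives $\sum_{x'}k(x,x')v_{x'}=1$ whenever $v_x>0$. Since $k\ge0$ and $k(x,x)=1$, it follows that $v_x\le1$. The vector $\chi=\sum_xv_x\psi(x)$ is determined by the observations, and $\|\chi\|^2=\sum_xv_x=D$.

A structure answered $1$ at time $t$ has $f\ge u-\nu\xi_t/u$, and the seed has $f\ge u$. Consequently,

$$\langle\theta,\chi\rangle\ge(u-1)D-\sum_{t\le B}(\nu\xi_t/u-1)_+ .$$

Each summand has expectation at most $(\nu/u)e^{-u/\nu}$. On the other hand,

$$\mathbb E\langle\theta,\chi\rangle=\mathbb E\langle m_B,\chi\rangle\le\frac{\mathbb E\|m_B\|^2}{2(u-1)}+\frac{u-1}{2}\,\mathbb ED .$$

Combining these inequalities with (2) proves the theorem. □

### A.2 An additive limit

We now work on the cube with the Gaussian kernel and $u^2=o(\ell)$. For a set $V$ of coordinates, let $\mathcal F_V$ be generated by the values $f(x')$ with $x'\subseteq V$.

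**Lemma A.3.** *Let $x\subseteq V$. Given $\mathcal F_V$, the values $f(x\cup A)$ for $A$ disjoint from $V$ are jointly Gaussian. Their means are $e^{-|A|/\ell}f(x)$, and their covariances are $e^{-|A\triangle A'|/\ell}-e^{-(|A|+|A'|)/\ell}$.*

*Proof.* For $x'\subseteq V$ we have $k(x\cup A,x')=e^{-|A|/\ell}k(x,x')$. Under the unconditioned prior, the residuals $f(x\cup A)-e^{-|A|/\ell}f(x)$ are therefore independent of $\mathcal F_V$, and they have the stated covariances. The seed event belongs to $\mathcal F_V$. □

We design one round in the following *additive model*. Sets are finite unions of bounded half-open intervals in $[0,\infty)$, and $|A|$ denotes length. Let $W$ be white noise, that is, a centered Gaussian process with $\mathbb E\,W(A)W(A')=|A\cap A'|$. Put

$$Z(A)=\sqrt2\,W(A)-|A|.$$

For a starting margin $g$, the margin of $A$ is $g+Z(A)$. A query at $A$ returns $\mathbf 1[g+Z(A)+\nu\xi\ge0]$.

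A *plan* is a finite decision tree of queries at non-empty sets. Each leaf either rejects or outputs a non-empty set. Plans can be composed. Running a plan on unused intervals, with an earlier set $A$ added to every query, amounts to starting it from margin $g+Z(A)$.

All sets in a plan lie in some interval $[0,K)$. To run the plan on the cube at $x\subseteq V$, take $r=\lceil K\ell/u^2\rceil$ coordinates outside $V$ and place them at positions $0,u^2/\ell,2u^2/\ell,\dots$. Replace each set $A$ by $x\cup\hat A$, where $\hat A$ consists of the coordinates placed in $A$. Then $|\hat A|u^2/\ell\to|A|$, and distinct sets remain distinct for large $u$.

**Lemma A.4.** *Fix a plan, and let $u\to\infty$ and $g(x)\to g$. Given $\mathcal F_V$, the answers and the output margin on the cube converge jointly in law to those in the additive model.*

*Proof.* By Lemma A.3, the finitely many margins $g(x\cup\hat A)$ are jointly Gaussian. Their means satisfy

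$$e^{-|\hat A|/\ell}\big(u^2+g(x)\big)-u^2\to g-|A|,$$

and their covariances tend to $|A|+|A'|-|A\triangle A'|=2|A\cap A'|$. Each limiting variable $g+Z(A)+\nu\xi$ has a continuous law. The continuous mapping theorem now applies. □

### A.3 One round

Let $F(g)$ be the probability that a query at an unused unit interval is answered $1$ from starting margin $g$. This function is continuous and strictly increasing.

**Lemma A.5** (Calibration). *For all $H,\eta>0$ and $c\in\mathbb R$, there is a plan that, for every $|g|\le H$, outputs a unit interval $C$ with $|g+Z(C)-c|<\eta$ with probability at least $1-\eta$.*

*Proof.* Choose $\delta>0$ such that $|F(g')-F(c)|\le3\delta$ implies $|g'-c|<\eta$. Take disjoint unit intervals $C_i$. The events $|F(g+Z(C_i))-F(c)|\le\delta$ are independent, and their probabilities are bounded away from zero for $|g|\le H$. With enough intervals, one of them occurs with probability at least $1-\eta/2$.

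For each $i$, query $C_i\cup A$ for many unused unit intervals $A$. With enough queries, all positive frequencies are within $\delta$ of $F(g+Z(C_i))$ with probability at least $1-\eta/2$. Output the interval whose frequency is closest to $F(c)$. □

**Lemma A.6** (Pooled screening). *Let $h,\delta\in(0,1)$. There are constants $\tau,\lambda,c_1>0$ with $\lambda\ge2(1-\delta)J(h)\tau$, and plans indexed by $N$ with outputs $U$, for which the following holds. As $N\to\infty$,*

$$\frac{\#\text{queries}}{N}\to\tau,\qquad\frac{\#\text{distinct sets answered }1}{N}\to h\tau,\qquad\frac{|U|}{N}\to\lambda,\qquad\frac{Z(U)}{N}\to c_1$$

*in probability, uniformly for $g$ in any prescribed bounded interval.*

*Proof. The score.* For $L>1$, set $w=2(L-1)^2$. Choose $z$ so that the event $\mathcal E=\{G+\nu\xi/\sqrt{2w}\ge z\}$ has probability $h$, and put $I_w=\mathbb E[G\mathbf 1_{\mathcal E}]$. Then $0<I_w\le1$, and $I_w\to I(h)$ as $L\to\infty$.

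For a binary word $\omega$, let $P(\omega)$ be its probability under independent Bernoulli$(h)$ letters. Its score $\mu(\omega)$ gains $I_w/h$ for each $1$ and loses $I_w/(1-h)$ for each $0$. This defines a centered random walk with step variance $J_w=I_w^2/(h(1-h))$. Its steps are bounded by $c=1/\min(h,1-h)$.

Let $T$ be its exit time from $[0,L)$, let $\mu_T$ be its exit value, and put $a=\Pr(\mu_T\ge L)$. Wald's identities give $\mathbb E(\mu_T)_+=\mathbb E(\mu_T)_-$ and

$$J_w\,\mathbb ET=\mathbb E\mu_T^2\le(L+c)\,\mathbb E(\mu_T)_++c\,\mathbb E(\mu_T)_-\le a(L+2c)^2 .$$

Thus $aw/\mathbb ET\ge2J_w(L-1)^2/(L+2c)^2$, which tends to $2J(h)$. We can therefore fix $L$, and then an integer $d$, so that

$$\lambda=w\Pr(T\le d,\ \mu_T\ge L)\qquad\text{and}\qquad\tau=\mathbb E\min(T,d)$$

satisfy the required inequality.

Call a word *live* if it has length less than $d$ and all its prefixes, including itself, have scores in $[0,L)$. Call it *accepted* if it extends a live word by one letter and has score at least $L$. The probabilities of the live words sum to $\tau$, and those of the accepted words sum to $\lambda/w$.

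*The plan.* For each live $\omega$, apply Lemma A.5 on separate intervals to find $C_\omega$ with

$$g+Z(C_\omega)=w-\sqrt{2w}\,\big(\mu(\omega)+z\big)+o_P(1). \tag{3}$$

If the tolerance tends to zero slowly enough, this takes $o(N)$ queries.

Let $U_\emptyset$ be an unused interval of length $Nw$. We maintain a partition of it into intervals, called cells, such that all pools and bags formed so far are unions of cells. Process the live words in order of length. The pool $U_\omega$ has length $N_\omega w$ for an integer $N_\omega$, and we skip it if it is empty. Cut each of its cells into $N_\omega$ equal pieces, and let the bag $A_i$ be the union of the $i$th pieces. Query each $C_\omega\cup A_i$, and let $U_{\omega y}$ be the union of the bags answered $y$. All these queries are distinct. Finally, output the union $U$ of the accepted pools.

*Analysis.* Put $\bar\mu_\omega=W(U_\omega)/(N_\omega\sqrt w)$. We claim that $N_\omega/N\to P(\omega)$ and $\bar\mu_\omega\to\mu(\omega)$ in probability. This is clear for the empty word. Assume it for a live word $\omega$.

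Fix the answers obtained before $\omega$ is processed. They determine the current cells and the bags $A_i$. The event that these answers occur depends only on the past oracle noise, on $W$ outside $U_\emptyset$, and on the values of $W$ on the current cells.

Each bag contains the fraction $1/N_\omega$ of every cell of $U_\omega$. Hence the variables $W(A_i)-W(U_\omega)/N_\omega$ are uncorrelated with the values of $W$ on all current cells. They are therefore independent of all the data just listed. Their covariances are $w(\mathbf 1[i=j]-1/N_\omega)$. Conditionally on these data, we may thus write

$$W(A_i)/\sqrt w=\bar\mu_\omega+G_i-\bar G,$$

where $\bar G$ is the average of $G_1,\dots,G_{N_\omega}$.

By (3), the $i$th answer is $\mathbf 1[G_i+\nu\xi_i/\sqrt{2w}\ge z+o_P(1)]$, with the same error term for every $i$. The variable on the left has a continuous law, so this error affects a vanishing fraction of the bags. We have $\mathbb E[G\mid\mathcal E]=I_w/h$ and $\mathbb E[G\mid\mathcal E^c]=-I_w/(1-h)$. The law of large numbers now proves the claim for $\omega0$ and $\omega1$.

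There are finitely many words, so the first three limits follow. The fourth holds with

$$c_1=\sum_{\omega\text{ accepted}}P(\omega)\big(\sqrt{2w}\,\mu(\omega)-w\big).$$

This is positive because $\sqrt{2w}\,L-w=2(L-1)$. □

**Lemma A.7** (A round). *Let $h,\varepsilon\in(0,1)$ and $H\ge1$. There are an integer $M$ and a plan with at most $M$ queries that has the following properties on the cube, for all large $u$. Call a run at $x$ successful if it outputs $x'\supset x$ such that*

1. *$|x'\setminus x|\ge\gamma\ell$, where $\gamma=2(1-\varepsilon)J(h)M/u^2$;*
2. *$0<g(x')<H$;*
3. *at least $(1-\varepsilon)hM$ distinct structures, including $x'$, were answered $1$.*

*Given $\mathcal F_V$, a run with $g(x)\in[0,H]$ succeeds with probability at least $1-\varepsilon$. For every value of $g(x)$, it succeeds or rejects with probability at least $1-\varepsilon$.*

*Proof.* We first work in the additive model with $g\in[-1,H+1]$, and let $N\to\infty$. Take $\delta=\varepsilon/4$ in Lemma A.6, and put $M=\lceil(1+\delta)\tau N\rceil$. The plan consists of the following steps, and it rejects if they would need more than $M$ queries.

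*Check.* Query $\lceil\sqrt N\rceil$ unused unit intervals. Reject unless the positive frequency lies in $[F(-1/2),F(H+1/2)]$. With probability tending to one, the check passes for $g\in[0,H]$, the frequency is too low for $g=-1$, and it is too high for $g=H+1$.

*Screen.* Run the plan of Lemma A.6. Its output $U$ has margin $(c_1+o_P(1))N$.

*Descend.* Fix $b>c_1/(\delta\tau)$. Add unused intervals of length $b$ to $U$ one at a time, querying after each addition, until the first answer $0$.

The margins form a random walk with steps $X\sim N(-b,2b)$. It is transient, so its expected number of visits to any unit interval is at most a constant $\Gamma$, whatever its starting point. Suppose that it starts above zero and stops outside $[-2s,s]$. Then a margin above $s$ was answered $0$, or a margin below $-s$ was answered $1$, or one step led from at least $-s$ to below $-2s$. This has probability at most

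$$\Gamma\sum_{j\ge0}\Big(\Pr(|\nu\xi|\ge s+j)+\Pr(X\le-s-j)\Big),$$

which tends to zero as $s\to\infty$. The final margin is therefore bounded in probability. By the strong law of large numbers, the descent takes $(c_1/b+o_P(1))N$ queries.

*Finish.* Use Lemma A.5 to bring the margin to $1/2+o_P(1)$. Letting its range grow and its tolerance shrink slowly keeps the cost at $o(N)$. Query the resulting set $\lceil\sqrt N\rceil$ times, and output it.

Once the check has passed, the following hold with probability tending to one, uniformly in $g$. Fewer than $M$ queries are made. The output has length greater than $2(1-\varepsilon)J(h)M$, because $(1-\delta)/(1+\delta)>1-\varepsilon$. Conditions 2 and 3 are met. Fix $N$ so that the total error probability is below $\varepsilon/2$.

Lemma A.4 and compactness transfer these conclusions to the cube, uniformly for $g(x)\in[-1,H+1]$. It remains to treat margins outside this interval. By Lemma A.3, the answers in the check are independent, and their means increase with $g(x)$. Comparison with the two endpoints shows that the check then rejects with probability at least $1-\varepsilon$. □

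### A.4 The exact trade-off

We use one elementary computation (cf. Leinster and Willerton 2013). Let $z_0\subset\dots\subset z_j$ have increments of size at least $\gamma\ell$, and put $t=\tanh(\gamma/2)$. Give weight $v_i=t$ to interior points and $(1+t)/2$ to the two ends, or weight $1$ if $j=0$. Summing geometric series gives $\sum_{i'}e^{-\gamma|i-i'|}v_{i'}=1$ for every $i$. Therefore

$$\sum_{i,i'}v_iv_{i'}k(z_i,z_{i'})\le\sum_iv_i=1+jt. \tag{4}$$

In particular, these points have diversity at least $1+jt$.

**Proof of Theorem 2.** Theorem 1 gives the upper bound. For the lower bound, fix $h\in(0,1)$ and $\varepsilon<1/10$. For large $u$, we construct a policy with hit rate at least $(1-7\varepsilon)h$ and

$$\mathbb E\,D(S)\ge(1-7\varepsilon)\big(1+J(h)B/u^2\big).$$

The theorem follows by applying this with a parameter slightly above $h^+$, taking $\varepsilon$ small, and using the continuity of $J$.

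Take the plan of Lemma A.7 with $H=\ln(1/\varepsilon)$. It uses $r=\lceil K\ell/u^2\rceil$ coordinates. Since it is a fixed finite tree, each query can be formed in time $O(n)$. Put $t=\tanh(\gamma/2)\sim(1-\varepsilon)J(h)M/u^2$.

*One chain.* Run $R$ rounds, each at the top of the stack and on $r$ new coordinates. Push every output. After a rejection, pop the top unless it is the seed. Lemma A.7 applies conditionally in every round, with $V$ the set of coordinates used before.

Call a non-seed entry *good* if the round that created it was successful, and *bad* otherwise. We have

$$\Pr(g(x_0)>H)=\bar\Phi(u+H/u)/\bar\Phi(u)\le e^{-H}=\varepsilon .$$

Suppose that $g(x_0)\le H$, and consider the number of good entries minus the number of bad entries. If the top is good or is the seed, a success increases this difference by one. If the top is bad, both success and rejection increase it by one. Thus each round increases it with probability at least $1-\varepsilon$, and no round decreases it by more than one.

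The final stack therefore contains at least $(1-3\varepsilon)R$ good entries in expectation. These entries are discovered targets. Together with the seed, they are nested with increments of size at least $\gamma\ell$. Queries from different rounds are distinct, because each contains coordinates new to its round.

If $\lfloor B/M\rfloor r\le n$, take $R=\lfloor B/M\rfloor$. Condition 3 of Lemma A.7 gives the hit rate, and (4) gives $\mathbb ED\ge1+(1-3\varepsilon)Rt$, as required.

*Many chains.* Now suppose that $\lfloor B/M\rfloor r>n$, which implies $B/u^2\to\infty$. For a constant integer $Q\ge1/\varepsilon$, put

$$s=\lfloor n/Q\rfloor,\qquad R=\lfloor s/r\rfloor,\qquad m=\lfloor B/(MR)\rfloor .$$

Then $B\ge QMR$, so $mMR\ge(1-\varepsilon)B$. The ratio $\gamma R\ell/s$ tends to $2(1-\varepsilon)J(h)M/K$, which does not depend on $Q$. Fix $Q$ so large that $4s/Q\le\varepsilon\gamma R\ell$ for large $u$. Note that $\gamma R=\Theta(n/\ell)$ and that eventually $m\le B/u^2$.

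Arrange $sQ$ coordinates in $s$ rows of length $Q$. Each of $m$ chains independently selects one random coordinate from every row. By the Chernoff bound, two chains share more than $2s/Q$ coordinates with probability at most $e^{-s/(3Q)}$. Since $\ln m=o(n/\ell)$, with probability $1-o(1)$ no pair does. Condition on such a selection.

Run each chain from the seed for $R$ rounds, using only its own coordinates and answers. Each chain has the marginal law analyzed above. We do not need independence between chains.

From each final stack, retain the good entries after the first $\lceil\varepsilon R\rceil$. Their total number $N^*$ satisfies $\mathbb EN^*\ge(1-4\varepsilon-o(1))mR$. These entries, and all queries in the rounds that created them, have at least $\varepsilon R\gamma\ell$ elements. Two such structures from different chains are therefore at distance at least

$$2\varepsilon\gamma R\ell-4s/Q\ge\varepsilon\gamma R\ell .$$

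In particular, they are distinct, which gives the required hit rate. Their similarity is at most $\beta=e^{-\varepsilon\gamma R}$.

Place the weights from (4) on the retained entries of each chain. Their total is $v\ge N^*t$, and their quadratic form is at most $v+\beta v^2$. Hence

$$D(S)\ge\frac{v}{1+\beta v}\ge\frac{N^*t}{1+\beta N^*t}.$$

Finally, $N^*t\le B/u^2$, and the budget assumption gives $\beta B/u^2\to0$. Taking expectations yields $\mathbb ED\ge(1-6\varepsilon-o(1))J(h)B/u^2$. This suffices because $B/u^2\to\infty$. □

**Proof of Corollary 3.** Given its internal randomness, a policy can reach only finitely many structures. The proof of Theorem 1 therefore applies. For the lower bound, the subset $x_0+\{0,\sqrt{2/\ell}\}^n$ is a cube with length scale $\ell$. Apply Theorem 2 with $\ell/u^2\to\infty$ sufficiently slowly. □

### A.5 The remaining results

**Proof of Theorem 4.** (a) Uniform weights on $N$ separated structures give $D\ge N/(1+(N-1)\rho)$. Hence $\liminf\mathbb ED\ge1/\rho$. Now apply Theorem 1 with $h=0$.

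(b) Let $w=\rho/(e\pi)$. Apply Lemmas A.4 and A.5 at the seed, with slowly growing range and slowly shrinking tolerance. Using $o(u^2)$ calls and $o(\ell)$ coordinates, we obtain a structure $x$ that satisfies $0<g(x)<w/2$ with probability $1-o(1)$.

Put $b=\lceil w\ell/u^2\rceil$, $q=e^{-b/\ell}$ and $m=\lceil u^2/(2w)\rceil$. Query $x\cup A_j$ for $\lceil2.5m\rceil$ disjoint blocks $A_j$ of $b$ unused coordinates. Since $2.5e\pi<22$, fewer than $22\rho^{-1}\ln(1/p)$ calls have been made so far, and $O(\ell)$ coordinates have been used.

By Lemma A.3, $f(x\cup A_j)=qf(x)+\sqrt{1-q^2}\,G_j$. The answer is $1$ exactly when $G_j$ is at least

$$\frac{u-qf(x)}{\sqrt{1-q^2}}=\frac{w-g(x)+o(1)}{\sqrt{2w}}\in[0,1/4].$$

As $\bar\Phi(1/4)>0.401$, at least $m$ blocks are positive with probability $1-o(1)$. Let $\mathcal J$ index the first $m$ of them, and put $x^*=x\cup\bigcup_{j\in\mathcal J}A_j$. The threshold is non-negative, so $\sum_{j\in\mathcal J}G_j\ge(\sqrt{2/\pi}-o_P(1))m$.

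Condition on all the $G_j$, which fixes $\mathcal J$. By the covariances in Lemma A.3, $f(x^*)$ is Gaussian with variance at most one and mean

$$q^mf(x)+q^{m-1}\sqrt{1-q^2}\sum_{j\in\mathcal J}G_j\ \ge\ e^{-1/2}\Big(1+\frac1{\sqrt{\pi w}}-o_P(1)\Big)u .$$

Thus $f(x^*)\ge(\rho^{-1/2}+1/2)u$ with probability $1-o(1)$.

Fix $a$ with $\tfrac12\ln(1/\rho)<a<\ln(\rho^{-1/2}+1/2)$. Spend the remaining calls on structures $x^*\cup A$, where the sets $A$ are independent uniformly random subsets of size $\lfloor a\ell\rfloor$ among the coordinates unused when $x^*$ was formed. By Lemma A.3, each has conditional mean at least $(1+c)u$ for a constant $c>0$, and variance at most one. Each is therefore a target with probability $1-o(1)$.

For fixed $\delta>0$, two such sets share at least $\delta\ell$ coordinates with probability at most $2^{a\ell}(2a\ell/n)^{\delta\ell}=e^{-\omega(\ell)}$. Take $\delta<a-\tfrac12\ln(1/\rho)$. Since $B\le e^\ell$, a union bound shows that all pairs have similarity at most $\rho$ with probability $1-o(1)$. □

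**Proof of Proposition 5.** Fix disjoint blocks $A_1,\dots,A_B$ of size $b$. At step $t$, query $x\triangle A_t$ from the current structure $x$, and move there if it is a target.

For every $f$, each step is an involution of the target set $\mathcal T$. The first $t-1$ steps therefore permute $\mathcal T$. Hence the number of starting points in $\mathcal T$ whose $t$th proposal is accepted equals $|\{x\in\mathcal T:x\triangle A_t\in\mathcal T\}|$. Take expectations under the unconditioned prior, which is invariant under translations of the cube, and divide by $2^np$. This shows that, starting from the seed, each proposal is accepted with probability exactly $q_b$.

The accepted structures are nested with increments of size $b$. Uniform weights give $D(S)\ge|S|/(1+2\sum_{j=1}^B\kappa(jb))$, which proves the first bound. For the second, write the activity at distance $b$ as $\kappa(b)f(x_0)+\sqrt{1-\kappa(b)^2}\,G$. It is at least $u$ whenever $G\ge u\sqrt{1-\kappa(b)}$.

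For the converse, fix the policy's internal randomness. Until a second target is found, the queries follow a fixed sequence. Bivariate normal orthant probabilities increase with the correlation (Slepian 1962), so each non-seed member of this sequence is a target with probability at most $q_1$. A union bound completes the proof. □

Finally, two adjacent targets have activities summing to at least $2u$. Hence $q_1\le\bar\Phi\big(u\sqrt{2/(1+\kappa(1))}\big)/p$. With $\kappa(1)=e^{-1/\ell}$, this is the estimate stated after Proposition 5.
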